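# The Price of Confidence in Stochastic Splitting: A Cube-Root Law for Large-Scale Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized splitting methods for a sum of $m$ composite convex functions can save a factor $\sqrt m$ over deterministic ones, but their guarantees usually hold in expectation. This paper determines how much of the saving remains when the answer must be correct with probability $1-\delta$. The oracle returns proximal points, gradients and function values of single components. Let $mQ$ be the deterministic complexity. For $Q\gtrsim\sqrt m\log m$ and sufficiently high dimension, the optimal number of calls is, up to absolute constants,
$$\min\Big\{mQ,\ \sqrt m\,Q+(mQ)^{2/3}\log^{1/3}(1/\delta)\Big\}\qquad\text{for all }0<\delta\le 1/3 .$$
Thus confidence is free until $\delta$ is exponentially small in the number of passes, and after that it costs a cube root of $\log(1/\delta)$. The law holds for general convex problems with known bounds on the smoothness, a solution and its multipliers. It also holds for ill-conditioned smooth strongly convex problems at high accuracy. The upper bound comes from a verified splitting method whose output is correct on every run, so that only its running time is random. The lower bound covers all randomized algorithms.

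## Introduction

We consider the distributed composite problem
$$\min_{x\in\mathbb R^n}\Big\{\Phi(x):=\frac1m\sum_{i=1}^m\big(f_i(x)+g_i(x)\big)\Big\},\tag{1}$$
where each $f_i$ is proper, lower semicontinuous and convex, and each $g_i$ is convex with an $L$-Lipschitz gradient. Constraints are allowed, and no domain needs to be bounded.

Wang, Cai and Chen (2025) proposed the stochastic distributed regularized splitting method (S-D-RSM) for this problem. It activates a random subset of the nodes, keeps a constant step size, and converges almost surely. Its $\mathcal O(1/\epsilon)$ complexity concerns the expected objective and the norm of the expected consensus error. A user, however, sees one run. We ask how many oracle calls make that run accurate with a prescribed probability.

### Related Works

**Operator Splitting Methods.** Combettes and Pesquet (2015) proved almost sure convergence of randomized block-coordinate fixed-point iterations. Rates in expectation for stochastic primal-dual splitting appear in Chambolle et al. (2018).

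**Oracle Complexity of Finite Sums.** The closest work is that of Woodworth and Srebro (2016). For Lipschitz or smooth components with gradient and proximal oracles, they showed that deterministic algorithms need order $mQ$ calls and randomized ones need order $m+\sqrt m\,Q$, with $Q$ of the form defined below. Their randomized bounds concern the expected error and are tight up to logarithms. They do not describe the transition between the two complexities as $\delta\to0$.

**High-Probability Guarantees.** For strongly convex sums, a linear rate in expectation and Markov's inequality give $\mathcal O\big((m+\sqrt{mL/\mu})\log\frac1{\epsilon\delta}\big)$ calls (Lan and Zhou 2018; Allen-Zhu 2017). Independent repetition multiplies the cost by $\log(1/\delta)$, and the boosting scheme of Davis et al. (2021) also pays this factor. We know of no earlier matching bounds in $\delta$ for (1).

**Inexact Proximal Methods.** Our outer loop combines the proximal method of multipliers (Rockafellar 1976) with relative error tests in the style of Solodov and Svaiter (1999) and Monteiro and Svaiter (2013). Randomized inner solvers were used in Catalyst (Lin, Mairal and Harchaoui 2015). Charging a warm start to a Bregman term, in order to remove a logarithm, is an idea of Carmon et al. (2022). Our elementary update is that of Finito and MISO (Defazio, Caetano and Domke 2014; Mairal 2015).

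| Approach | Oracle calls | Guarantee |
|---|---|---|
| Optimal deterministic methods | $mQ$ | always |
| S-D-RSM | $\mathcal O(1/\epsilon)$ iterations | in expectation |
| Optimal randomized methods, repeated | $\sqrt m\,Q\log(1/\delta)$, up to logarithms | probability $1-\delta$ |
| **This paper, upper and lower bound** | $\min\{mQ,\ \sqrt m\,Q+(mQ)^{2/3}\log^{1/3}(1/\delta)\}$ | probability $1-\delta$ |

*Table 1: Dependence on the confidence level, for $Q\gtrsim\sqrt m\log m$.*

**Contributions.** Under Assumption 1 below, we prove the following.

- We construct a verified splitting method (VSM). Each outer step is accepted only after a computable test, and the final accuracy then holds on every sample path (Theorem 1).
- For $T\gtrsim m\log m+\sqrt m\,Q$, VSM needs more than $T$ calls with probability at most $\exp(-cT^3/(mQ)^2)$. It never needs more than $\mathcal O(mQ)$ calls, and it does not take $\delta$ as an input (Theorem 2).
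- In high dimension and for $\max\{m,\sqrt m\,Q\}\le T\lesssim mQ$, every algorithm with $T$ calls fails on some instance with probability at least $\exp(-CT^3/(mQ)^2)$ (Theorem 3).

## Notations

We take $m\ge8$. The letters $c$ and $C$ denote positive absolute constants. A bold symbol $\boldsymbol u=(u_1,\dots,u_m)$ is a table of vectors in $\mathbb R^n$. We write
$$\bar u=\frac1m\sum_iu_i,\qquad\langle\boldsymbol u,\boldsymbol v\rangle=\frac1m\sum_i\langle u_i,v_i\rangle,\qquad\|\boldsymbol u\|^2=\langle\boldsymbol u,\boldsymbol u\rangle .$$
A single vector is identified with the constant table. For functions, $\bar\varphi=\frac1m\sum_i\varphi_i$ and $\nabla\boldsymbol\varphi(w)=(\nabla\varphi_i(w))_i$.

An *oracle call* selects a node $i$ and a point $x$. It returns either $g_i(x)$ and $\nabla g_i(x)$, or $y=\operatorname{prox}_{\gamma f_i}(x)$ and $f_i(y)$ for a chosen $\gamma>0$. Algorithms may make these choices adaptively and at random.

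A function is *$\kappa$-smooth* if its gradient is $\kappa$-Lipschitz. Every convex $\kappa$-smooth $\varphi$ satisfies
$$\frac1{2\kappa}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\le\frac\kappa2\|x-y\|^2 .\tag{2}$$

## Problem Reformulations and the Proposed Algorithm

### Problem Reformulation I

Problem (1) is equivalent to minimizing
$$H(x,\boldsymbol y)=\frac1m\sum_i\big(f_i(y_i)+g_i(x)\big)\quad\text{subject to}\quad y_1=\dots=y_m=x.$$
Let $\Phi^\star$ denote the optimal value.

**Assumption 1.** One of the following holds, with known positive parameters.

**(A) General convex case.** There are $x^\star$ and $v_i^\star\in\partial f_i(x^\star)$ with $\sum_i(v_i^\star+\nabla g_i(x^\star))=0$, $\|x^\star\|\le R$ and $\|\boldsymbol v^\star\|\le M$. We put
$$Q=\frac{MR}{\epsilon}+R\sqrt{\frac L\epsilon}$$
and assume $Q\ge1$.

**(B) Strongly convex case.** All $f_i$ vanish, and $\Phi$ is $\mu$-strongly convex with minimizer $\|x^\star\|\le R$. Moreover $L/\mu\ge4m\log^2m$ and $\epsilon\le\mu/L$. We put $Q=\sqrt{L/\mu}\,\log(1/\epsilon)$.

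**Definition 1.** In case (A), a pair $(x,\boldsymbol y)$ is *$\epsilon$-optimal* if
$$|H(x,\boldsymbol y)-\Phi^\star|\le\epsilon\quad\text{and}\quad M\|x-\boldsymbol y\|\le\epsilon.$$
In case (B), a point $x$ is *$\epsilon$-optimal* if $\|x-x^\star\|\le\epsilon R$.

Case (A) measures objective and consensus errors, as Wang, Cai and Chen do, but without expectations. If every $f_i$ is $M$-Lipschitz, it gives $\Phi(x)-\Phi^\star\le2\epsilon$.

### Problem Reformulation II

We reduce (1) to a sequence of subproblems
$$\min_w\ P(w):=\bar\varphi(w)+\tfrac12\|w-z\|^2,\tag{3}$$
with convex $\kappa$-smooth $\varphi_i$. Let $w^\circ$ be the minimizer and put $\boldsymbol u^\circ=\nabla\boldsymbol\varphi(w^\circ)$, so that $w^\circ=z-\bar u^\circ$. The error of a table $\boldsymbol c$ is
$$E(\boldsymbol c)=\frac1\kappa\|\boldsymbol c-\boldsymbol u^\circ\|^2+\|\bar c-\bar u^\circ\|^2 .$$

A *certificate* is a list of points $(w;w_1,\dots,w_m)$. It determines the gradients $u_i=\nabla\varphi_i(w_i)$, the tangents $\ell_i(x)=\varphi_i(w_i)+\langle u_i,x-w_i\rangle$, the point $z^+=z-\bar u$, and the *gap*
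$$G=\bar\varphi(w)-\bar\ell(w)+\tfrac12\|w-z^+\|^2 .$$
The gap can be computed from the oracle answers.

**Lemma 1 (Certificates).** Every certificate satisfies
$$G=\big[P(w)-P(w^\circ)\big]+\big[(\bar\varphi-\bar\ell)(w^\circ)+\tfrac12\|z^+-w^\circ\|^2\big],\tag{4}$$
$$\max\Big\{E(\boldsymbol u),\ \|w-w^\circ\|^2,\ \|w-z^+\|^2,\ \tfrac1\kappa\|\nabla\boldsymbol\varphi(w)-\boldsymbol u\|^2\Big\}\le2G,\tag{5}$$
and, for every $x$,
$$\bar\varphi(w)-\bar\ell(x)=G+\tfrac12\big(\|z-x\|^2-\|z^+-x\|^2-\|w-z\|^2\big).\tag{6}$$

### The Proposed Algorithm

A *step at node $i$* evaluates $\varphi_i$ at the current point $z-\bar c$ and replaces $c_i$ by the gradient found there. Put $C_0=5\cdot10^6$. No constant in this paper is optimized.

> **Algorithm 1: Sweep$(\boldsymbol c)$**
>
> 1. Make $C_0m$ steps at independent uniform nodes. Let $w$ be the average of the evaluation points.
> 2. Evaluate every $\varphi_i$ at $w$, and reset $c_i\leftarrow\nabla\varphi_i(w)-\nabla\bar\varphi(w)+z-w$.
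> 3. Make one step at each node, in a uniformly random order. Let $w_i$ be the evaluation point of node $i$.
> 4. Return the certificate $(w;w_1,\dots,w_m)$.

We describe the outer loop for case (A). Given $\kappa>0$, set
$$\rho=\frac{R^2}{M^2},\qquad a_t=\min\Big\{\frac{\kappa t}{4L},\sqrt{\frac{\kappa\rho}2}\Big\},\qquad A_t=a_1+\dots+a_t,\qquad A_0=0.$$
Iteration $t$ uses (3) with $z=z^{t-1}$ and
$$\varphi_i^t(w)=A_t\,g_i\Big(\frac{A_{t-1}x^{t-1}+a_tw}{A_t}\Big)+a_t\min_y\Big\{f_i(y)+\langle v_i^{t-1},w-y\rangle+\frac{a_t}{2\rho}\|w-y\|^2\Big\}.\tag{7}$$
The minimum is attained at $\operatorname{prox}_{(\rho/a_t)f_i}(w+\rho v_i^{t-1}/a_t)$. Hence two oracle calls give the value and gradient of $\varphi_i^t$.

Since $a_t$ is concave in $t$, we have $A_t\ge ta_t/2$. Therefore $La_t^2/A_t\le\kappa/2$ and $a_t^2/\rho\le\kappa/2$, so $\varphi_i^t$ is convex and $\kappa$-smooth.

For a certificate at iteration $t$, define its *progress*
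$$S=\tfrac12\|w-z^{t-1}\|^2+\frac1{4\kappa}\|\boldsymbol u-a_t\boldsymbol q^{t-1}\|^2,\qquad q_i^{t-1}=\nabla g_i(x^{t-1})+v_i^{t-1}.$$
The second term is omitted when $t=1$.

> **Algorithm 2: Verified splitting with parameters $\kappa$ and $N$**
>
> Start from $x^0=z^0=0$, $\boldsymbol v^0=0$ and $S_0=G_0=0$. For $t=1,\dots,N$:
>
> 1. Generate certificates until one satisfies
> $$G\le\tfrac13\,(S+S_{t-1}+G_{t-1}).\tag{8}$$
>    - If $t=1$, begin with $w=w_1=\dots=w_m=z^0$. Then repeatedly call Sweep on the table $\boldsymbol u$ of the certificate with the smallest gap so far.
>    - If $t\ge2$, repeatedly call Sweep$\big((a_t/a_{t-1})\boldsymbol u^{t-1}\big)$.
> 2. Denote the accepted data by $w^t,\boldsymbol u^t,G_t,S_t$. Let $y_i^t$ attain the minimum in (7) at $w^t$.
> 3. Update
> $$z^t=z^{t-1}-\bar u^t,\qquad v_i^t=v_i^{t-1}+\frac{a_t}\rho(w^t-y_i^t),\qquad x^t=\frac{A_{t-1}x^{t-1}+a_tw^t}{A_t}.$$
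>
> Output $x^N$ and $\boldsymbol y_{\rm av}^N=A_N^{-1}\sum_ta_t\boldsymbol y^t$.

**Remark 1 (Deterministic variant).** For $\kappa=1/3$ no sweep is needed. Take $w_i=z^{t-1}$ and $w=z^+$. Then (2) gives $G\le\frac\kappa2\|w-z^{t-1}\|^2\le S/3$, so (8) holds.

The complete method chooses $\kappa$ by doubling. We organize it in *stages*, each of which is an execution of Algorithm 2.

- In case (A) there is $\Lambda=1$ stage, and we put $Q_0=Q$.
- In case (B) there are $\Lambda=\lceil\log_2(1/\epsilon)\rceil$ stages, and we put $Q_0=3\sqrt{L/\mu}$. Stage $s$ is centered at the preceding output (the origin for $s=1$), with radius $R_s=2^{1-s}R$ and accuracy $\mu R_s^2/8$. Any $M>0$ is valid here, and we choose it so that the formula for $Q$ in (A) equals $Q_0$.

> **Algorithm 3: VSM**
>
> Let $c_0=1/(480C_0)$ and $p=p_0:=\big\lceil2+\log m+Q_0\sqrt{6/(c_0m)}\big\rceil$.
>
> 1. If $p>Q_0$, run all stages with the deterministic variant and $N=\lceil14Q_0\rceil$, and return the output.
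> 2. Otherwise run all stages with $\kappa=(Q_0/p)^2$ and $N=8p$. If they finish within $18p\Lambda$ sweeps, return the output.
> 3. If they do not, abandon the run, double $p$ and go to step 1.

## Main Theory Results

All proofs are in the Appendices. The first result holds for every outcome of the random choices.

**Theorem 1 (Correctness on every run).** In case (A), any $N$ accepted iterations of Algorithm 2 satisfy
$$\max\big\{|H(x^N,\boldsymbol y_{\rm av}^N)-\Phi^\star|,\ M\|x^N-\boldsymbol y_{\rm av}^N\|\big\}\le\frac{5R^2}{2A_N}.$$
This is at most $\epsilon$ when $N\ge8Q/\sqrt\kappa$. In both cases of Assumption 1, the output of VSM is always $\epsilon$-optimal.

To bound the running time we need a concentration inequality for random orders. It must allow the iterates to depend on the order, and it must lose no factor $\log m$.

**Lemma 2 (Random orders).** Let $d_1,\dots,d_m\in\mathbb R^n$ and $D^2=\sum_i\|d_i\|^2$. Let $\pi$ be a uniform permutation, and let $\xi_l$ be a function of $\pi(1),\dots,\pi(l-1)$ with $\|\xi_l\|\le1$. For $s\ge1$, with probability at least $1-2e^{-s}$,
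$$\max_{j\le m}\sum_{l\le j}\langle d_{\pi(l)},\xi_l\rangle\le\Big\|\sum_id_i\Big\|+11D\sqrt s .$$

Call a sweep from $\boldsymbol c$ *good* if its certificate has $G\le E(\boldsymbol c)/240$.

**Lemma 3 (Reliability of a sweep).** Suppose that $\kappa\ge1$ and $k:=m/\kappa\ge4$. From any table, a sweep is good with probability at least $1-4e^{-c_0k}$.

**Lemma 4 (Warm starts).** Let $1\le\kappa\le m$. At an iteration $t\ge2$, every good sweep is accepted. Iteration $1$ ends after at most $2+\log m$ good sweeps.

These lemmas explain the exponent. With parameter $k$, the method needs about $N\asymp Q\sqrt{k/m}$ sweeps, and each fails with probability $e^{-ck}$. A budget $T\asymp mN$ is therefore exceeded with probability $e^{-ckN}$, and $kN\asymp T^3/(mQ)^2$.

**Theorem 2 (Upper bound).** Under Assumption 1, the number $\mathcal T$ of calls made by VSM always satisfies $\mathcal T\le CmQ$. For every $T\ge C(m\log m+\sqrt m\,Q)$,
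$$\mathbb P(\mathcal T>T)\le\exp\Big(-\frac{c\,T^3}{(mQ)^2}\Big).$$

The exponent cannot be improved, even by an algorithm that may return wrong answers.

**Theorem 3 (Lower bound).** Fix the parameters of either case of Assumption 1, and let $m\le T\le mQ/2048$. Let $n$ be sufficiently large; a polynomial in $m$ and $Q$, and also in $1/\epsilon$ in case (B), suffices. For every randomized algorithm making at most $T$ calls, there is an instance on which its output fails to be $\epsilon$-optimal with probability at least

- $1/2$, if $T<\sqrt m\,Q/512$;
- $\exp\big(-CT^3/(mQ)^2\big)$, if $T\ge\sqrt m\,Q$.

**Corollary 1 (Cube-root law).** Under Assumption 1, suppose that $Q\ge C\sqrt m\log m$ and that $n$ is sufficiently large. For all $0<\delta\le1/3$, the least number of calls that yields an $\epsilon$-optimal output with probability $1-\delta$ on every instance is
$$\Theta\Big(\min\Big\{mQ,\ \sqrt m\,Q+(mQ)^{2/3}\log^{1/3}(1/\delta)\Big\}\Big).$$

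**Remark 2 (Independent sampling cannot attain this law).** Suppose that node $i$ is selected at each iteration with a fixed probability, independently of the past, as the users of S-D-RSM are. Suppose also that the smallest of these probabilities satisfies $p_{\min}\le1/2$.

In $K$ iterations the expected number of activations is $T\ge Kmp_{\min}$. The rarest node is never selected with probability $(1-p_{\min})^K\ge e^{-2T/m}$. Give that node $g_i(x)=\frac L2\|x\pm Ro\|^2$, with a unit vector $o$ and a random sign, and let all other functions vanish. If $\epsilon<LR^2/(2m)$, no output is $\epsilon$-optimal for both signs.

The failure probability is then at least $\frac12e^{-2T/m}$. Such methods need $\Omega(m\log(1/\delta))$ activations, which exceeds the optimal order when $\log(1/\delta)\gg Q/\sqrt m$.

## Conclusions

In the regime of Corollary 1, the randomized complexity $\sqrt m\,Q$ and the deterministic complexity $mQ$ are the two ends of one curve, $\log(1/\delta)\asymp T^3/(mQ)^2$. A single method attains the whole curve and never returns a wrong answer.

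The result is an oracle complexity statement with large constants, and we report no experiments. VSM uses function values, known parameter bounds and periodic visits to all nodes. The hard instances consist of indicator functions or of smooth functions, so we do not claim the lower bound for the smaller class of Lipschitz $f_i$.

## Appendices

We use Ville's inequality throughout: a nonnegative supermartingale that starts at $1$ ever exceeds $e^s$ with probability at most $e^{-s}$.

### • Correctness Analysis of VSM

**The proof of Lemma 1.** The quadratic $\bar\ell(x)+\frac12\|x-z\|^2$ is minimized at $z^+$. If $P_-$ is its minimum, then for all $x$
$$P(x)-P_-=(\bar\varphi-\bar\ell)(x)+\tfrac12\|x-z^+\|^2 .$$
In particular $G=P(w)-P_-$. Taking $x=w^\circ$ gives (4), and a general $x$ gives (6).

Put $\psi_i(x)=\varphi_i(x)-\varphi_i(w^\circ)-\langle u_i^\circ,x-w^\circ\rangle\ge0$. Then
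$$P(x)-P(w^\circ)=\bar\psi(x)+\tfrac12\|x-w^\circ\|^2 .\tag{9}$$
So the first bracket of (4) is at least $\frac12\|w-w^\circ\|^2$. By (2) and $z^+-w^\circ=\bar u^\circ-\bar u$, the second is at least $\frac12E(\boldsymbol u)$. The last two bounds in (5) follow from the definition of $G$ and (2). ∎

**The proof of Theorem 1.** Fix $t$, and let $(w^t;w_1,\dots,w_m)$ be the accepted certificate. Let $\hat y_i$ attain the minimum in (7) at $w_i$, and put
$$\hat x_i=\frac{A_{t-1}x^{t-1}+a_tw_i}{A_t},\qquad\hat v_i=v_i^{t-1}+\frac{a_t}\rho(w_i-\hat y_i)\in\partial f_i(\hat y_i).$$
Then $u_i^t=a_t(\nabla g_i(\hat x_i)+\hat v_i)$.

We bound the tangents of the two terms of (7) at $x^\star$. By convexity and (2), the first is at most
$$A_{t-1}g_i(x^{t-1})+a_tg_i(x^\star)-\frac{A_{t-1}}{2L}\|\nabla g_i(\hat x_i)-\nabla g_i(x^{t-1})\|^2 .$$
The second equals
$$a_t\big(f_i(\hat y_i)+\langle\hat v_i,x^\star-\hat y_i\rangle\big)-\frac\rho2\|\hat v_i-v_i^{t-1}\|^2\le a_tf_i(x^\star)-\frac\rho2\|\hat v_i-v_i^{t-1}\|^2 .$$

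For $t\ge2$ we have $a_t\le2a_{t-1}$, so $A_t\le3A_{t-1}$ and $La_t^2/A_{t-1}+a_t^2/\rho\le2\kappa$. By the Cauchy–Schwarz inequality, the two subtracted terms add up to at least $\|u_i^t-a_tq_i^{t-1}\|^2/(4\kappa)$. For $t=1$ we discard them. In both cases
$$\bar\ell(x^\star)\le A_{t-1}\bar g(x^{t-1})+a_t\Phi^\star-S_t+\tfrac12\|w^t-z^{t-1}\|^2 .$$

For any table $\boldsymbol v$, the update of $\boldsymbol v^t$ gives
$$\bar\varphi^t(w^t)=A_t\bar g(x^t)+\frac{a_t}m\sum_if_i(y_i^t)+a_t\langle\boldsymbol v,w^t-\boldsymbol y^t\rangle+\frac\rho2\big(\|\boldsymbol v^t-\boldsymbol v\|^2-\|\boldsymbol v^{t-1}-\boldsymbol v\|^2\big).$$
Insert the last two displays into (6) with $x=x^\star$, and sum over $t$. Summing (8) shows that $\sum_tG_t\le\sum_tS_t$. By Jensen's inequality, the output $(x,\boldsymbol y)=(x^N,\boldsymbol y_{\rm av}^N)$ therefore satisfies
$$H(x,\boldsymbol y)-\Phi^\star+\langle\boldsymbol v,x-\boldsymbol y\rangle\le\frac{R^2+\rho\|\boldsymbol v\|^2}{2A_N}\quad\text{for all }\boldsymbol v.\tag{10}$$

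Let $r=\|x-\boldsymbol y\|$. The subgradient inequalities at $x^\star$ give
$$H(x,\boldsymbol y)-\Phi^\star\ge\langle\boldsymbol v^\star,\boldsymbol y-x\rangle\ge-Mr.$$
If $r>0$, taking $\boldsymbol v=2M(x-\boldsymbol y)/r$ in (10) yields $Mr\le5R^2/(2A_N)$. Taking $\boldsymbol v=0$ bounds $H-\Phi^\star$ from above. This proves the first claim.

Next,
$$A_N\ge\frac{Na_N}2=\min\Big\{\frac{\kappa N^2}{8L},\ \frac{NR}M\sqrt{\frac\kappa8}\Big\},$$
which is at least $5R^2/(2\epsilon)$ when $N\ge8Q/\sqrt\kappa$. Both branches of Algorithm 3 use $N\ge8Q_0/\sqrt\kappa$, which settles case (A). In case (B), strong convexity shows inductively that the output of stage $s$ lies within $R_s/2$ of $x^\star$. ∎

### • Complexity Analysis of VSM

**The proof of Lemma 2.** Assume $D>0$ and put $\lambda=\sqrt s/D$. The vectors with $\|d_i\|>1/(2\lambda)$ have total length at most $2\lambda D^2=2D\sqrt s$. Replacing them by zero changes the left side, and also $\|\sum_id_i\|$, by at most this amount. So it suffices to prove the bound with $7$ in place of $11$, assuming $\lambda\|d_i\|\le1/2$ and $\sum_i\|d_i\|^2\le D^2$.

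Put
$$X_l=\langle d_{\pi(l)},\xi_l\rangle,\qquad r_l=\sum_{j\ge l}d_{\pi(j)},\qquad Y=\sum_{l=1}^m\frac{\|r_l\|}{m-l+1}.$$
The vector $r_l$ is determined by $\pi(1),\dots,\pi(l-1)$, and the conditional mean of $X_l$ is at most $\|r_l\|/(m-l+1)$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the process
$$\exp\sum_{l\le j}\Big(\lambda X_l-\lambda^2X_l^2-\frac{\lambda\|r_l\|}{m-l+1}\Big)$$
is a supermartingale. With probability at least $1-e^{-s}$, therefore,
$$\max_j\sum_{l\le j}X_l\le Y+\lambda D^2+s/\lambda=Y+2D\sqrt s .\tag{11}$$

To bound $Y$, generate $\pi$ by sorting independent standard exponential variables $\tau_1,\dots,\tau_m$ increasingly. Their $l$th spacing is independent of $\pi$ and has mean $1/(m-l+1)$. Hence $Y=\mathbb E(Z\mid\pi)$, where
$$Z=\int_0^\infty\Big\|\sum_id_i\mathbf 1_{\{\tau_i>t\}}\Big\|\,dt .$$
The integrand has mean at most $e^{-t}\|\sum_id_i\|+e^{-t/2}D$, so $\mathbb EZ\le\|\sum_id_i\|+2D$.

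The function $Z$ is $\|d_i\|$-Lipschitz in $\tau_i$. For an independent copy $\tau_i'$, the variable $|\tau_i-\tau_i'|$ is again standard exponential. By symmetrization, the conditional moment generating function at $\lambda$ of the $i$th Doob martingale difference of $Z$ is at most
$$\mathbb E\cosh\big(\lambda\|d_i\|\,|\tau_i-\tau_i'|\big)=\frac1{1-\lambda^2\|d_i\|^2}\le e^{2\lambda^2\|d_i\|^2}.$$
Jensen's inequality gives $\mathbb Ee^{\lambda Y}\le\mathbb Ee^{\lambda Z}\le\exp(\lambda\mathbb EZ+2\lambda^2D^2)$. So with probability at least $1-e^{-s}$,
$$Y\le\mathbb EZ+3D\sqrt s\le\Big\|\sum_id_i\Big\|+5D\sqrt s.$$
Together with (11), this proves the lemma. ∎

**The proof of Lemma 3.** For the current table write $d_i=c_i-u_i^\circ$. The error of the current point is $e=z-\bar c-w^\circ=-\bar d$.

A step at node $i$ replaces $d_i$ by $h=\nabla\psi_i(w^\circ+e)$, and replaces $e$ by $e^+=e-(h-d_i)/m$. Put $b=\langle h,e\rangle$. By (2) and convexity, $\|h\|^2\le\kappa b$ and $\psi_i(w^\circ+e)\le b$. Consequently
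$$\|e^+\|^2\le\|e\|^2-\Big(2-\frac2k\Big)\frac bm+\frac2m\langle d_i,e\rangle+\frac2{m^2}\|d_i\|^2 .\tag{12}$$

*Line 1.* Let $E$ be the error of the input table. If $E=0$, nothing moves and $G=0$, so assume $E>0$. Let $J=C_0m$. At step $l$, denote the node by $i_l$ and the quantities above by $\boldsymbol d^l,e_l,b_l$. Put $B_j=\frac1m\sum_{l\le j}b_l$.

The squared norms of the initial entries $d_i$, together with those of all entries created in the first $j$ steps, add up to at most
$$m\kappa E+\kappa mB_j=\frac{m^2}k(E+B_j).\tag{13}$$
Each entry is overwritten at most once, so (13) also bounds $\sum_{l\le j+1}\|d_{i_l}^l\|^2$.

The variables $X_l=\frac2m\langle d_{i_l}^l-\bar d^l,e_l\rangle$ are martingale differences. Sum (12), and use $\bar d^l=-e_l$, (13) and $k\ge4$. This gives
$$W_j:=\|e_{j+1}\|^2+B_j+\frac2m\sum_{l\le j}\|e_l\|^2\le2E+\sum_{l\le j}X_l .\tag{14}$$

Let $\tau$ be the first $j$ with $W_j>3E$, or $J$ if there is none. Write $\mathbb E_l$ for expectation given the history before step $l$. For $l\le\tau$ we have $\|e_l\|^2\le3E$ and, by (13), $\|\boldsymbol d^l\|^2\le4mE/k$. Also $\sum_{l\le\tau}\|d_{i_l}^l\|^2\le4m^2E/k$. Hence
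$$\sum_{l\le\tau}\big(X_l^2+\mathbb E_lX_l^2\big)\le\big(96(1+C_0)+48C_0\big)\frac{E^2}k\le\frac{240C_0E^2}k .$$

We now use the self-normalized bound of Bercu and Touati (2008). Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, the process
$$\exp\sum_{l\le j\wedge\tau}\Big(\lambda X_l-\frac{\lambda^2}2\big(X_l^2+\mathbb E_lX_l^2\big)\Big)$$
is a supermartingale. With $\lambda=k/(240C_0E)$, it shows that $\sum_{l\le\tau}X_l\le E$ except with probability $e^{-c_0k}$. On this event, (14) forces $\tau=J$ and $W_J\le3E$.

Next let $Y_l=\psi_{i_l}(w^\circ+e_l)/m\le b_l/m$. For $l\le\tau$, (2) gives $0\le Y_l\le\beta:=3E/(2k)$. Therefore $\mathbb E_le^{-Y_l/\beta}\le\exp(-\mathbb E_lY_l/(2\beta))$. By Ville's inequality, except with probability $e^{-2k/3}$,
$$\sum_{l\le\tau}\mathbb E_lY_l\le2\sum_{l\le\tau}Y_l+2E.$$
On both events, (9) and convexity give
$$P(w)-P(w^\circ)\le\frac1{C_0}\sum_{l\le J}\Big(\mathbb E_lY_l+\frac{\|e_l\|^2}{2m}\Big)\le\frac{2W_J+2E}{C_0}\le\frac{8E}{C_0}.\tag{15}$$

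*Line 2.* After the reset, the error table has mean $w^\circ-w$. Its centered part is that of $\nabla\boldsymbol\varphi(w)-\boldsymbol u^\circ$. By (2), (9) and $\kappa\ge1$, its error $E'$ satisfies
$$E'\le\frac1\kappa\|\nabla\boldsymbol\varphi(w)-\boldsymbol u^\circ\|^2+2\|w-w^\circ\|^2\le4\big(P(w)-P(w^\circ)\big).\tag{16}$$

*Line 3.* Condition on lines 1 and 2. Restart the indices $l,j$, and let $d_i$ denote the entries of the reset error table. Then
$$\|e_1\|^2\le E',\qquad\Big\|\sum_id_i\Big\|\le m\sqrt{E'},\qquad\sum_i\|d_i\|^2\le\frac{m^2E'}k.$$
If $E'=0$, nothing moves and the second bracket of (4) is zero. Otherwise, summing (12) gives
$$\|e_{j+1}\|^2+B_j\le2E'+\frac2m\sum_{l\le j}\langle d_{\pi(l)},e_l\rangle .$$

Apply Lemma 2 with $s=k$. Take $\xi_l=e_l/(25\sqrt{E'})$ when this vector has norm at most $1$, and $\xi_l=0$ otherwise. Except with probability $2e^{-k}$, all partial sums in the lemma are at most $12m\sqrt{E'}$. Since $2+2\cdot25\cdot12=602<25^2$, induction on $j$ shows that the second alternative for $\xi_l$ never occurs. It also gives
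$$\|e_{m+1}\|^2+B_m\le602E' .$$

Now $e_{m+1}=z^+-w^\circ$ and $(\varphi_{\pi(l)}-\ell_{\pi(l)})(w^\circ)\le b_l$. So the second bracket of (4) is at most $602E'$. With (15) and (16),
$$G\le(1+4\cdot602)\frac{8E}{C_0}\le\frac E{240}.$$
The three exceptional probabilities add up to at most $4e^{-c_0k}$. ∎

**The proof of Lemma 4.** Let $t\ge2$ and $\boldsymbol c=(a_t/a_{t-1})\boldsymbol u^{t-1}$. Consider any certificate, with data $\boldsymbol u,G,S$.

By construction $\nabla\boldsymbol\varphi^{t-1}(w^{t-1})=a_{t-1}\boldsymbol q^{t-1}$, and $a_t/a_{t-1}\le2$. Hence (5) and the definition of $S$ give
$$\frac{\|\boldsymbol c-\boldsymbol u\|}{\sqrt\kappa}\le\frac{\|\boldsymbol c-a_t\boldsymbol q^{t-1}\|+\|a_t\boldsymbol q^{t-1}-\boldsymbol u\|}{\sqrt\kappa}\le2\sqrt{2G_{t-1}}+2\sqrt S .$$
From $\bar u=(z-w)+(w-z^+)$, applied at iterations $t$ and $t-1$, we also get
$$\|\bar u\|\le\sqrt{2S}+\sqrt{2G},\qquad\|\bar c\|\le2\sqrt{2S_{t-1}}+2\sqrt{2G_{t-1}} .$$
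The quantity $\sqrt{E(\boldsymbol c)}$ is a norm of $\boldsymbol c-\boldsymbol u^\circ$, and $E(\boldsymbol u)\le2G$. Thus
$$\sqrt{E(\boldsymbol c)}\le2\sqrt{2G}+(2+\sqrt2)\sqrt S+2\sqrt{2S_{t-1}}+4\sqrt{2G_{t-1}} .$$
By the Cauchy–Schwarz inequality, $E(\boldsymbol c)\le60(G+S+S_{t-1}+G_{t-1})$. A good sweep has $240G\le E(\boldsymbol c)$, and (8) follows.

For $t=1$, put $r=\|z^0-w^\circ\|$. The initial certificate has gap $\frac12\|\nabla P(z^0)\|^2\le\frac12(1+\kappa)^2r^2\le2m^2r^2$. By (5), each good sweep divides the smallest gap by at least $120$. After $\lceil\log_{120}(40m^2)\rceil\le2+\log m$ good sweeps, some certificate has $G\le r^2/20$. For this certificate
$$S\ge\tfrac12\big(r-\sqrt{2G}\big)^2\ge0.2\,r^2\ge3G,$$
so it is accepted. ∎

**The proof of Theorem 2.** Consider a randomized run with parameter $p_0\le p\le Q_0$. Then $\kappa\ge1$ and $k=mp^2/Q_0^2\ge6/c_0$, so Lemmas 3 and 4 apply.

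By Lemma 4, $9p\Lambda$ good sweeps complete all stages. An abandoned run therefore has at least $9p\Lambda$ bad sweeps among its $18p\Lambda$ sweeps. Lemma 3 holds conditionally on the past, so a union bound over their positions gives
$$\mathbb P(\text{the run is abandoned})\le\big(16e^{-c_0k}\big)^{9p\Lambda}\le\exp\Big(-\frac{c_0mp^3\Lambda}{Q_0^2}\Big).\tag{17}$$

A run with parameter $p$, whether randomized or deterministic, makes at most $C_1mp\Lambda$ calls for an absolute constant $C_1$. All runs up to $p$ together make at most $2C_1mp\Lambda$ calls.

Given $T\ge2C_1mp_0\Lambda$, take the largest $p=2^jp_0$ with $2C_1mp\Lambda\le T$. If $p>Q_0$, then $\mathcal T\le T$ surely. Otherwise $\mathcal T>T$ requires run $p$ to be abandoned. Since $p\ge T/(4C_1m\Lambda)$, the bound (17) is at most $\exp(-cT^3/(m\Lambda Q_0)^2)$.

In both cases of Assumption 1 we have $\Lambda Q_0\asymp Q$ and $mp_0\Lambda\le C(m\log m+\sqrt m\,Q)$. In case (B) the latter uses $L/\mu\ge4m\log^2m$.

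Finally, all randomized runs have $p\le Q_0$, and the deterministic run costs $\mathcal O(m\Lambda Q_0)$. Hence $\mathcal T\le CmQ$. ∎

### • Lower Bound Analysis

**The proof of Theorem 3.** We use a randomly rotated chain, as in Woodworth and Srebro (2016), whose links are hidden at random nodes, as in Arjevani and Shamir (2017). Here each link is held by $k$ nodes, and we study the rare event that the algorithm misses all copies for a long time. By scaling, take $R=1$.

*Step 1: the sets.* Put
$$h=\lfloor m/2\rfloor,\qquad N=8\lceil T/h\rceil,\qquad k=\lfloor256mN^2/Q^2\rfloor+1 .$$
Then $16\le N\le32T/m\le Q/64$ and $k\le m/4$. Let $\theta=N^{-3/2}/8$ in case (A), and $\theta=\epsilon/N$ in case (B).

Choose uniformly random orthonormal vectors $o_1,\dots,o_N$. Independently, choose independent uniform $k$-subsets $I_0,\dots,I_{N-1}$ of $[m]$. For a vector $x$, write $x_j=\langle o_j,x\rangle$ for $j\ge1$, and let $x_0$ denote the constant $N^{-1/2}$. Define
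$$V_j(x)=x_j-x_{j+1}-2\theta,\qquad K_i=\big\{x:\ \|x\|\le3,\ V_j(x)\le0\text{ whenever }i\in I_j\big\}.$$
We call the inequality $V_j\le0$ *link $j$*. The unit vector $\tilde x=N^{-1/2}\sum_jo_j$ lies in every $K_i$. In each instance below, one projection onto $K_i$ answers any call to node $i$.

*Step 2: a simulated oracle.* Fix the random seed of the algorithm. The simulator keeps a level $s$, initially $0$. On a call to node $i$, it increases $s$ as long as $s<N$ and $i\in I_s$. It stops if $s=N$. Otherwise it projects onto the set defined by the ball and those links of node $i$ with $j<s$.

Let $\mathcal A$ be the event that $s<N$ when the algorithm outputs its point $x$. To estimate its probability, continue the simulation after the output with dummy calls that cycle through the nodes.

Call level $s$ *slow* if the first $h$ calls tested against $I_s$ all miss it. Given the vectors and $I_0,\dots,I_{s-1}$, the nodes tested along a sequence of misses are determined. So level $s$ is slow with conditional probability at least
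$$\binom{m-h}k\Big/\binom mk\ge4^{-k}.$$
If $k=1$, this probability is at least $1/2$.

A slow level answers at least $h$ calls. Hence $\mathcal A$ holds whenever at least $N/4$ levels are slow. It follows that
$$\mathbb P(\mathcal A)\ge4^{-kN},\qquad\text{and}\qquad\mathbb P(\mathcal A)\ge1-e^{-N/8}\ge1-e^{-2}\ \text{ if }k=1,\tag{18}$$
where the second bound is Hoeffding's inequality.

*Step 3: the true oracle.* Now condition on the seed and the sets $I_j$. The event that a given call is answered at level $s$, and the answer on that event, depend only on $o_1,\dots,o_s$. The same holds for the output.

Given these vectors, each $o_j$ with $j>s$ is uniform on the unit sphere of their orthogonal complement. By concentration on the sphere, its inner product with a given vector of norm at most $4$ exceeds $\theta$ in absolute value with probability at most $2e^{-(n-N)\theta^2/32}$. Choose $n$ so large that
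$$2(T+1)Ne^{-(n-N)\theta^2/32}\le4^{-kN-1}.$$

Outside an event of probability $4^{-kN-1}$, every simulated answer at level $s$ then satisfies all links $j>s$. Link $s$ is not held by the queried node. The answer thus lies in $K_i$ and is the projection onto a superset of $K_i$, so it is the true projection.

Consequently, with probability at least $\mathbb P(\mathcal A)-4^{-kN-1}$, the true run outputs a point with
$$\|x\|>4\qquad\text{or}\qquad|x_N|\le\theta .\tag{19}$$

*Step 4: case (A).* If $M/\epsilon\ge Q/2$, let $f_i$ be the indicator of $K_i$ and $g_i=0$. Otherwise $\sqrt{L/\epsilon}\ge Q/2$, and we let $f_i=0$ and $g_i=\frac L2\operatorname{dist}^2(\cdot,K_i)$. Both instances satisfy (A) with $x^\star=\tilde x$, $\boldsymbol v^\star=0$ and $\Phi^\star=0$. In both, $\epsilon$-optimality implies
$$\frac1m\sum_i\operatorname{dist}^2(x,K_i)\le\frac8{Q^2}.\tag{20}$$

This fails if $\|x\|>4$. Suppose instead that $|x_N|\le\theta$. Then
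$$\sum_jV_j(x)\ge N^{-1/2}-(2N+1)\theta\ge\frac1{2\sqrt N},\qquad\text{so}\qquad\sum_jV_j(x)_+^2\ge\frac1{4N^2}.$$
Each coordinate occurs in at most two links. Comparing $x$ with its projection therefore gives $\sum_{j:\,i\in I_j}V_j(x)_+^2\le4\operatorname{dist}^2(x,K_i)$. Each link belongs to $k$ nodes, so the left side of (20) is at least $k/(16mN^2)>16/Q^2$. Thus (19) excludes $\epsilon$-optimality.

*Step 5: case (B).* Let $g_i=\frac L4\operatorname{dist}^2(\cdot,K_i)+\frac\mu2\|\cdot\|^2$, which is $L$-smooth. Comparison with $\tilde x$ gives $\|x^\star\|\le1$. We show that $x_N^\star$ is large.

Project $x^\star$ onto the polyhedron defined by the links of node $i$. The result is within distance $2$ of $\tilde x$, so it is also the projection $\Pi_ix^\star$ onto $K_i$. With $o_0=0$, we can therefore write
$$x^\star-\Pi_ix^\star=\sum_{j:\,i\in I_j}\nu_{ij}(o_j-o_{j+1}),\qquad\nu_{ij}\ge0.$$
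These normals have squared length at most $2$ and nonpositive mutual inner products. Hence $V_j(x^\star)\le2\nu_{ij}$ for $i\in I_j$.

Put $\nu_j=\frac L{2m}\sum_{i\in I_j}\nu_{ij}$ and $\nu_N=0$. The equation $\nabla\Phi(x^\star)=0$ gives $\mu x_l^\star=\nu_{l-1}-\nu_l$. Thus $\sigma_j:=\sum_{l>j}x_l^\star=\nu_j/\mu\ge0$, and
$$x_j^\star\le x_{j+1}^\star+\omega^2\sigma_j+2\theta,\qquad\omega^2:=\frac{4\mu m}{Lk}\le1 .$$

Let $\zeta_j=\max\{x_{j+1}^\star,\omega\sigma_j\}$, so that $\zeta_{N-1}=x_N^\star$. The last display gives $x_j^\star\le(1+\omega)\zeta_j+2\theta$. Since $\sigma_{j-1}=\sigma_j+x_j^\star$, it follows that $\zeta_{j-1}\le(1+2\omega)\zeta_j+2\theta$. Iterating,
$$N^{-1/2}=x_0^\star\le e^{2\omega N}(x_N^\star+2N\theta).$$

The choice of $k$ gives $2\omega N\le\frac14\log(1/\epsilon)$. Also $N\le Q/64\le1/(64\epsilon)$, because $L/\mu\le1/\epsilon$. Hence $x_N^\star\ge8\epsilon^{3/4}-2\epsilon\ge6\epsilon$. Either alternative in (19) now implies $\|x-x^\star\|>\epsilon$.

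*Step 6: the probabilities.* If $T<\sqrt m\,Q/512$, then $k=1$. By (18), the failure probability is at least $1-e^{-2}-4^{-N-1}>1/2$.

If $T\ge\sqrt m\,Q$, then $T^3/(mQ)^2\ge T/m\ge1$, and
$$kN\le\frac{256mN^3}{Q^2}+N\le\frac{CT^3}{(mQ)^2}.$$
The failure probability is at least $\frac34\,4^{-kN}$, which has the stated form.

These bounds hold for every seed. Averaging over seeds, some fixed instance satisfies them. ∎

**The proof of Corollary 1.** For the upper bound, run VSM with a budget equal to a sufficiently large constant times the stated expression. By Theorem 2 it finishes with probability at least $1-\delta$, and by Theorem 1 its output is then $\epsilon$-optimal.

For the lower bound, the first part of Theorem 3 shows that more than $\sqrt m\,Q/2048$ calls are needed. With $C$ the constant of its second part, let
$$T=\min\Big\{\frac{mQ}{2048},\ \Big(\frac{(mQ)^2\log(1/\delta)}{2C}\Big)^{1/3}\Big\}.$$
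If $T<\sqrt m\,Q$, the first bound already has the required order. Otherwise every algorithm with $T$ calls fails on some instance with probability at least $\sqrt\delta>\delta$. ∎
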